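\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\sF}{\mathscr F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Beating Square-Root Regret without Side Information:\\
A Logarithm Law for Distributed Sparse Adaptive Control\\
and the Exact Dimension of the Exceptional Plants}
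\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive linear quadratic control of an unknown plant has minimax regret of order $\sqrt t$. This paper determines when a controller that is told nothing about the plant can do better. We first combine distributed sparse identification with distributed control. The resulting controller knows neither the zero elements of the parameter, nor their number, nor a stabilizing gain. Its regret is almost surely $O(\sqrt t\log t)$ for every controllable plant, and it is $(c+o(1))\log t$ whenever the zero pattern makes the optimal gains identifiable in closed loop. The constant $c$ is explicit, and for almost every such plant it cannot be improved by a centralized controller that is given the zero pattern. We then characterize, among controllable plants with invertible state matrix, all the sets on which one controller can have a regret exponent below a given level. For a single plant with $d$ states and $p\le d$ inputs, and for $0\le\alpha<1/2$, the largest Hausdorff dimension of a set with regret at most $t^{\alpha+o(1)}$ is exactly $d^2+\alpha dp$. It jumps to $d^2+dp$ at $\alpha=1/2$.
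\end{abstract}

\section{Introduction}

Many controlled systems are sparse: most of the couplings allowed by the model are absent, and the designer does not know which. The purpose of finding the zero elements of such a system is usually to control it better. It is therefore natural to ask how much control performance they are worth once the cost of finding them has been paid.

For the identification of sparse feedback systems, Zhao et al.\ (2019) recovered the set of zero elements from finitely many observations. Gan and Liu (2022), building on the distributed least squares (LS) algorithm of Xie et al.\ (2021), obtained this set convergence over sensor networks under a cooperative non-persistent excitation condition. They proposed its combination with distributed control as a further problem. The obstacle is that excitation is expensive. When the signal energy grows linearly, their condition requires the smallest eigenvalue of the information matrix to grow faster than $t^{2/3}$. For a single linear quadratic (LQ) regulator with all entries unknown, this eigenvalue is at most of the order of the regret.

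For adaptive LQ control, regret of order $\sqrt t$ is attainable up to logarithmic factors (Abbasi-Yadkori and Szepesv\'ari, 2011), also almost surely (Faradonbeh et al., 2020; Lu and Mo, 2023). The order is optimal in the local minimax sense (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2025). Known sparsity and shared representations reduce the dependence on the dimension (Ibrahimi et al., 2012; Lee et al., 2024).

Logarithmic or polylogarithmic regret has been obtained in special problems and from side information. Exact logarithm laws hold for minimum variance control (Lai, 1986; Guo, 1995), and degenerate LQ problems are treated by Vignola et al.\ (2026). Cassel et al.\ (2020) and Jedra and Proutiere (2022) assume that one system matrix is known. Closest to this paper are Faradonbeh et al.\ (2020), who use a given constraint such as the support of the system matrices, and Liu (2026a), who locates the boundary between logarithmic and square-root local minimax regret in structured models; see also Liu (2026b). In these works the structure is given to the controller.

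Minimax bounds do not say which individual plants can escape the square-root rate when no structure is given. In statistics, the ability of a sparse estimator to behave as if the zeros were known is called the oracle property (Zou, 2006). It is a form of superefficiency (Le Cam, 1953; Leeb and P\"otscher, 2008). We show that in control it changes the order of the regret, and we find the exact extent of this effect. The main contributions are as follows.

\begin{itemize}
\item We construct a distributed controller that uses no side information and identifies the zero elements in finite time. Whenever the zero pattern makes the optimal gains identifiable in closed loop, its regret obeys an exact logarithm law (Theorems \ref{t1} and \ref{t2}).
\item We prove a matching pathwise lower bound for all controllers, including centralized ones that know the zero pattern (Theorem \ref{t3}). To first order, neither the unknown structure nor the distributed implementation costs anything.
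\item We give a necessary and sufficient condition for an arbitrary set of plants with invertible state matrices to admit a controller with regret exponent below $\alpha\le1/2$ (Theorem \ref{t4}). From it we derive the dimension formula $d^2+\alpha dp$ (Theorem \ref{t5}). For $d\ge2$ and generic costs, sparse plants already attain the largest dimension on which logarithmic regret is possible.
\end{itemize}

Section \ref{s2} formulates the problem. Section \ref{s3} states the algorithm and the results, and Section \ref{s4} proves them. Section \ref{s5} works out an example, and Section \ref{s6} concludes.

\section{Problem formulation}\label{s2}

\subsection{Basic notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|x\|_P^2=x^TPx$. The Moore--Penrose inverse of $X$ is $X^+$, and $\col$ stacks its arguments. Symmetric matrices are compared in the semidefinite order. For $S\subseteq\{1,\dots,m\}$, $\R^S$ is the space of vectors vanishing outside $S$, with its own Lebesgue measure, and $X_S$ is the principal submatrix of $X$ on $S$. Hausdorff dimension is denoted by $\dim_H$. Positive constants $c,C$ may change from line to line. In almost sure (a.s.) statements, they and the constants in $O(\cdot)$ may depend on the parameter and on the sample.

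\subsection{Graph theory}
The $n\ge1$ agents communicate over an undirected graph $\mathcal G$. Its weight matrix $(a_{ih})$ is symmetric and stochastic, and $a_{ih}>0$ exactly when $h$ belongs to the neighborhood $N_i$ of agent $i$, which contains $i$. The entries of its $k$th power are $a^{(k)}_{ih}$.

\begin{assumption}\label{a1}
The graph $\mathcal G$ is connected.
\end{assumption}

It follows that $a_{ih}^{(k)}\to1/n$ exponentially fast.

\subsection{System model and regret}
Agent $i$ observes the state $x_{t,i}\in\R^d$ and chooses the input $u_{t,i}\in\R^p$ of the plant
\begin{equation}\label{model}
x_{t+1,i}=A_i(\theta)x_{t,i}+B_i(\theta)u_{t,i}+w_{t+1,i},\qquad t\ge0,
\end{equation}
where $x_{0,i}$ is deterministic and $\theta\in\R^m$ is unknown. The maps
\[
\Theta_i(\beta)=[A_i(\beta)\ \ B_i(\beta)]=\Theta_i(0)+D_i(\beta)
\]
are affine, and $D_i^B$ denotes the last $p$ columns of the linear map $D_i$. Put $z_{t,i}=\col(x_{t,i},u_{t,i})$, and define $\varphi_{t,i}$ by $\varphi_{t,i}^T\beta=D_i(\beta)z_{t,i}$. Then \eqref{model} is the regression
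\[
y_{t+1,i}\triangleq x_{t+1,i}-\Theta_i(0)z_{t,i}=\varphi_{t,i}^T\theta+w_{t+1,i}.
\]
In the \emph{unstructured model}, the plants coincide and $\theta$ is the matrix $[A\ B]$ itself, with the Frobenius norm.

Let $\cU$ be the open set of parameters for which every pair $(A_i,B_i)$ is controllable. Let $\cU_0\subseteq\cU$ be the open set on which, in addition, every $A_i$ is invertible.

\begin{assumption}\label{a2}
The $w_{t,i}$ are independent $\mathcal N(0,I)$ vectors, $\theta\in\cU$, and $\bigcap_i\ker D_i=\{0\}$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} hold throughout. No single plant needs to determine $\theta$. A known nonsingular noise covariance can be reduced to $I$ by a change of coordinates.

Agent $i$ has the stage cost $x^TQ_ix+u^TR_iu$ with $Q_i,R_i>0$. The weights and the maps $\Theta_i$ are known to all agents. Let $P_i$ be the unique positive definite solution of the algebraic Riccati equation, and put
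\begin{gather*}
\Psi_i=R_i+B_i^TP_iB_i,\qquad K_i=-\Psi_i^{-1}B_i^TP_iA_i,\qquad L_i=A_i+B_iK_i,\\
G_i=\col(I,K_i),\qquad \Sigma_i=\sum_{k\ge0}L_i^k(L_i^k)^T\ge I .
\end{gather*}
These matrices are real analytic in the parameter and the weights. They are evaluated at $\theta$ unless an argument is shown. The derivative of $K_i$ in the direction $\delta\in\R^m$ is $K_i'[\delta]$.

A \emph{controller} is any measurable rule, not depending on $\theta$, whose inputs at time $t$ are measurable with respect to $\sF_t=\sigma\{\zeta,\ x_{k,i}:k\le t,\ i\le n\}$. Here $\zeta$ is a uniform random variable, independent of the noise, that supplies any randomization. Centralized controllers are thus included. We write $\PP_\theta$ for the law of $\zeta$ and the states. The regret and its exponent are
\[
\Reg_t=\sum_{k<t}\sum_{i=1}^n\|v_{k,i}\|^2_{\Psi_i},\qquad v_{k,i}=u_{k,i}-K_ix_{k,i},\qquad
\varrho=\limsup_{t\to\infty}\frac{\log(1+\Reg_t)}{\log t}.
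\]
By completion of squares, the accumulated cost with terminal weights $P_i$ is the sum of $\Reg_t$, a local martingale, and terms that do not depend on the controller (cf.\ Faradonbeh et al., 2020; Ziemann and Sandberg, 2025).

\section{The main results}\label{s3}

\subsection{Set convergence}
Define positive semidefinite matrices $\cI=\cI(\theta)$ and $\cH=\cH(\theta)$ by
\[
\delta^T\cI\delta=\sum_i\|D_i(\delta)G_i\Sigma_i^{1/2}\|_F^2,\qquad
\delta^T\cH\delta=\sum_i\|\Psi_i^{1/2}K_i'[\delta]\Sigma_i^{1/2}\|_F^2 .
\]
The first is the information that the optimally controlled network receives per step. The second measures the cost per step of a small parameter error. Let $S=\{l:\theta(l)\ne0\}$. The \emph{cooperative sparse excitation condition} is
\begin{equation}\label{C}
\ker\cI_S\subseteq\ker\cH_S .
\end{equation}
It says that a perturbation of the nonzero elements that is invisible in all the optimal loops does not affect the optimal gains. For a known structure, conditions of this kind are studied by Ziemann and Sandberg (2025) and Liu (2026a). Our agents know neither $S$ nor whether \eqref{C} holds.

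We use the local criterion of Xie et al.\ (2021) and Gan and Liu (2022),
\[
\sigma_{t+1,i}(\beta)=\sum_{h\in N_i}a_{ih}\big(\sigma_{t,h}(\beta)+\|y_{t+1,h}-\varphi_{t,h}^T\beta\|^2\big),\qquad\sigma_{0,i}=0 .
\]
It is a quadratic function whose coefficients are exchanged between neighbors. Fix positive integers $\tau_q$ such that $\tau_{q+1}\ge2\tau_q+d+n$, and $\log\tau_q\ge q^4$ for all large $q$. Put $\eps_q=q^{-1/2}$ and $\cT_j=\{k:j^2\le k<(j+1)^2\}$. Let $\eta_{k,i}$ be independent standard Gaussian vectors in $\R^p$ generated from $\zeta$.

\begin{algorithm}\label{alg}\

\textbf{Step 1 (rare experiments).} At time $\tau=\tau_q$, let $l\in\{1,\dots,p\}$ be congruent to $q$ modulo $p$. Agent $i$ applies $s_i=q(1+\|x_{\tau,i}\|)$ times the $l$th unit vector, followed by $d$ zero inputs. For $k=0,\dots,d$, it overwrites the $l$th column of an initially zero matrix $Y_{k,i}\in\R^{d\times p}$ with $x_{\tau+1+k,i}/s_i$. It then sets
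\[
\bar B_i=Y_{0,i},\qquad\bar A_i=[Y_{1,i}\cdots Y_{d,i}][Y_{0,i}\cdots Y_{d-1,i}]^+ .
\]
These matrices are relayed through the graph in at most $n-1$ steps. Each agent computes
\[
\bar\theta_q=\arg\min_\beta\sum_i\|\Theta_i(\beta)-[\bar A_i\ \bar B_i]\|_F^2,\qquad
\cB_q=\{\beta:\|\beta-\bar\theta_q\|_\infty\le\eps_q\}.
\]

\textbf{Step 2 (choice of structure).} Put $S_q=\{l:|\bar\theta_q(l)|>\eps_q\}$ and $\cC_q=\cB_q\cap\R^{S_q}$. Set $\chi_q=0$ if $\bar\theta_q\in\cU$ and
\begin{equation}\label{test}
\tr\big[\cH_{S_q}(\bar\theta_q)\big(\cI_{S_q}(\bar\theta_q)+\eps_qI\big)^{-1}\big]\le\eps_q^{-1/2}.
\end{equation}
Otherwise set $\chi_q=1$.

\textbf{Step 3 (estimation and control).} At time $t=j^2$, let $q$ be the last index for which Step 2 is complete. Agent $i$ computes $\theta_{t,i}\in\arg\min_{\beta\in\cC_q}\sigma_{t,i}(\beta)$. At the instants $k\in\cT_j$ outside the experiments, it applies
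\[
u_{k,i}=K_i(\theta_{t,i})x_{k,i}+\chi_qk^{-1/4}\eta_{k,i}.
\]
Ties are broken lexicographically, $K_i(\beta)=0$ for $\beta\notin\cU$, and inputs not specified above are zero.
\end{algorithm}

Identification by large inputs, as in Step 1, is borrowed from Chen and Hazan (2021). Here it only has to select the structure and keep the loops stable. The accuracy of the gains comes from Step 3.

\begin{theorem}[Set convergence]\label{t1}
For every $\theta\in\cU$, Algorithm \ref{alg} has the following properties a.s. For all large $q$, we have $S_q=S$, and $\chi_q=0$ if and only if \eqref{C} holds. Moreover, $\theta_{j^2,i}\to\theta$ and $t^{-1}\sum_{k<t}x_{k,i}x_{k,i}^T\to\Sigma_i$ for all $i$.
\end{theorem}

The proof is given in Subsection \ref{p1}.

\subsection{Analysis of the regret}

\begin{theorem}[Logarithm law]\label{t2}
For every $\theta\in\cU$, Algorithm \ref{alg} has $\Reg_t=O(\sqrt t\log t)$ a.s. If \eqref{C} holds, then
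\[
\lim_{t\to\infty}\frac{\Reg_t}{\log t}=c^*(\theta)\triangleq\tr(\cH_S\cI_S^+),\quad\text{a.s.}
\]
\end{theorem}

The constant does not depend on the graph or on the number of superfluous coordinates. It is also the best possible one.

\begin{theorem}[Optimality of the constant]\label{t3}
Fix $S$ and any controller, which may depend on $S$. For Lebesgue almost every $\theta\in\cU\cap\R^S$ satisfying \eqref{C},
\[
\liminf_{t\to\infty}\frac{\Reg_t}{\log t}\ge c^*(\theta),\quad\text{a.s.}
\]
\end{theorem}

The proofs are given in Subsections \ref{p2} and \ref{p3}. As in the prediction bounds of Rissanen (1986), a null set must be excluded, since a fixed feedback has zero regret on the plant for which it was designed.

For generic costs, \eqref{C} reduces to counting. The following is proved in Subsection \ref{pp}.

\begin{proposition}\label{prop}
In the unstructured model, let $[A\ B]\in\cU_0$ and $\operatorname{rank}B=p$. For almost all weights $(Q_i,R_i)_{i\le n}$ the following holds. If $n=1$, then \eqref{C} holds if and only if every row of $[A\ B]$ has at most $d$ nonzero entries. If $n\ge2$, then \eqref{C} holds.
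\end{proposition}

\begin{remark}
Theorem \ref{t2} is a statement about each fixed plant. It does not contradict the local minimax bounds, which show that it cannot hold uniformly over a full neighborhood of a sparse plant in the unstructured single-agent model. The transient of Algorithm \ref{alg} can be very long and costly, and we claim no useful finite-time bound for it.
\end{remark}

\subsection{The plants on which the square-root rate can be beaten}
Sparsity is one kind of structure that a controller can discover by itself. We now determine all of them. Put
\[
\Delta(\theta,\theta')=\Big(\sum_i\|D_i(\theta'-\theta)G_i(\theta)\|_F^2\Big)^{1/2}.
\]
This is the distance between the closed-loop matrices of $\theta$ and $\theta'$ when both are run with the optimal gains of $\theta$.

\begin{definition}
Let $1/2<\gamma\le1$. A compact set $F\subset\cU_0$ is \emph{$\gamma$-excited} if, for some $C$,
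\[
\|\theta'-\theta\|\le C\Delta(\theta,\theta')^\gamma\qquad\text{for all }\theta,\theta'\in F .
\]
\end{definition}

The case $\gamma=1$ is akin to the identifiability condition of Faradonbeh et al.\ (2020).

\begin{theorem}[Characterization]\label{t4}
Let $0<\alpha\le1/2$ and let $E$ be any subset of $\cU_0$. There is a controller with $\varrho<\alpha$ a.s.\ for every $\theta\in E$ if and only if $E$ is covered by countably many sets, each $\gamma$-excited for some $\gamma>1-\alpha$. More precisely:
\begin{enumerate}
\item[(a)] Let $F_l$ be $\gamma_l$-excited, $l\ge1$. There is a distributed controller such that, for every $\theta\in\bigcup_lF_l$,
\[
\Reg_t=O(t^{1-\gamma_l}\log^2t)\quad\text{a.s.},
\]
where $l$ is the first index with $\theta\in F_l$. It also has $\Reg_t=O(\sqrt t\log t)$ a.s.\ for almost every $\theta\in\cU$, and $\Reg_t=o(t)$ a.s.\ for every $\theta\in\cU$.
\item[(b)] For any controller and any $\gamma\in(1/2,1]$, the set of $\theta\in\cU_0$ with $\PP_\theta\{\Reg_t=O(t^{1-\gamma})\}>0$ is covered by countably many $\gamma$-excited sets.
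\end{enumerate}
\end{theorem}

\begin{theorem}[Dimension of the exceptional plants]\label{t5}
Consider the unstructured model with $n=1$, $p\le d$ and any fixed weights. Let $0\le\alpha<1/2$. Every controller satisfies
\[
\dim_H\{\theta\in\cU_0:\PP_\theta(\varrho\le\alpha)>0\}\le d^2+\alpha dp,
\]
and some controller satisfies
\[
\dim_H\{\theta\in\cU_0:\PP_\theta(\varrho\le\alpha)=1\}=d^2+\alpha dp .
\]
\end{theorem}

The proofs are given in Subsections \ref{p4} and \ref{p5}.

\begin{remark}
By Theorem \ref{t2}, the exponent $1/2$ is attained on all of $\cU_0$, which has dimension $d^2+dp$. By Theorem \ref{t5}, every controller has $\varrho\ge1/2$ a.s.\ on $\cU_0$ outside a set of dimension at most $d^2+dp/2$. The optimal dimension is therefore discontinuous at $\alpha=1/2$.
\end{remark}

\begin{remark}
Let $d\ge2$. Consider the pattern in which $B$ is zero except for its $p$ diagonal entries and the first $p$ diagonal entries of $A$ are zero. It has $d$ free entries per row, and it meets $\cU_0$, as one sees by taking $A$ near a cyclic shift. By Proposition \ref{prop} and Fubini's theorem, for almost all weights Algorithm \ref{alg} has logarithmic regret on a set of dimension $d^2$. By Theorem \ref{t5}, no other kind of structure gives a larger dimension within $\cU_0$.
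\end{remark}

\section{Proofs of the main results}\label{s4}

We begin with four lemmas. Put
\[
V_t=\sum_{k<t}\sum_i\varphi_{k,i}\varphi_{k,i}^T,\qquad M_t=\sum_{k<t}\sum_i\varphi_{k,i}w_{k+1,i}.
\]
A star marks the signals generated by the optimal feedback from the same noise and initial states. The agent index is dropped when only one agent is involved. We often use the identity
\begin{equation}\label{split}
\varphi_{k,i}^T\delta=D_i(\delta)G_ix_{k,i}+D_i^B(\delta)v_{k,i}.
\end{equation}

\begin{lemma}[Lai and Wei, 1982; Abbasi-Yadkori et al., 2011]\label{l1}
Let the matrices $X_k$ and the vectors $\xi_k$ be adapted to a filtration, and let $\xi_{k+1}$ be standard Gaussian and independent of its $k$th $\sigma$-algebra. With $W_t=I+\sum_{k<t}X_kX_k^T$,
\[
\Big\|W_t^{-1/2}\sum_{k<t}X_k\xi_{k+1}\Big\|^2=O(1+\log\det W_t),\quad\text{a.s.}
\]
\end{lemma}

The next lemma collects facts that go back to Polderman (1986); see also Simchowitz and Foster (2020).

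\begin{lemma}\label{l2}
1) If $\delta\in\ker\cI\cap\ker\cH$ and $\theta+\delta\in\cU$, then $K_i(\theta+\delta)=K_i(\theta)$ for all $i$.

2) On $\cU_0$ we have $\ker\cI\cap\ker\cH=\{0\}$. Each point of $\cU_0$ is the center of a closed ball in $\cU_0$ on which
\[
\|\theta'-\theta\|\le C\big(\Delta(\theta,\theta')+\kappa(\theta,\theta')\big),\qquad
\kappa(\theta,\theta')^2\triangleq\sum_i\|K_i(\theta')-K_i(\theta)\|_F^2 .
\]
\end{lemma}

\begin{proof}
The pair $(P,K)$, with $P>0$, is characterized by
\begin{equation}\label{ric}
P=Q+K^TRK+L^TPL,\qquad RK+B^TPL=0 .
\end{equation}
With $X=D(\delta)G$, differentiation gives
\begin{equation}\label{der}
P'=L^TP'L+X^TPL+L^TPX,\qquad\Psi K'=-D^B(\delta)^TPL-B^TPX-B^TP'L .
\end{equation}
If $\delta$ lies in both kernels, then $X=0$ and $K'=0$. Hence $P'=0$ and $D^B(\delta)^TPL=0$. The same $P,K,L$ then satisfy \eqref{ric} at $\theta+\delta$, which proves 1).

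By \eqref{ric}, $A=(I+BR^{-1}B^TP)L$, so $L$ is invertible on $\cU_0$. There the relations above force $D_i^B(\delta)=0$ and then $D_i(\delta)=0$ for all $i$, so that $\delta=0$. Thus $\delta\mapsto(D_i(\delta)G_i,K_i'[\delta])_{i\le n}$ is injective. The inequality follows by continuity and the mean value theorem.
\end{proof}

\begin{lemma}\label{l3}
For any controller, $\sum_{k<t}\|z_{k,i}-z^*_{k,i}\|^2\le C\Reg_t$. Moreover, a.s., $\|z_{k,i}^*\|^2=O(\log k)$, and the averages of $z^*_{k,i}z^{*T}_{k,i}$ over $k\in\cT_j$, and hence over $k<t$, converge to $G_i\Sigma_iG_i^T$.
\end{lemma}

\begin{proof}
The first claim follows from $x_{k+1}-x^*_{k+1}=L(x_k-x_k^*)+Bv_k$ and the stability of $L$. The $z^*_k$ are Gaussian with bounded means and covariances, which gives the logarithmic bound. Each entry of $\sum_{k\in\cT_j}z_k^*z_k^{*T}$ is a quadratic polynomial in Gaussian variables with variance $O(j)$, and hence with fourth central moment $O(j^2)$. The mean of this matrix is $(2j+1)G\Sigma G^T+O(1)$. The Borel--Cantelli lemma completes the proof.
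\end{proof}

\begin{lemma}\label{l4}
Replace Step 2 of Algorithm \ref{alg} by any measurable rule that chooses a nonempty compact set $\cC_q\subseteq\cB_q$ and $\chi_q\in\{0,1\}$ from $\bar\theta_q$. For every $\theta\in\cU$, the following hold a.s.
\begin{enumerate}
\item[1)] $\|\bar\theta_q-\theta\|=o(\eps_q)$, and hence $\theta_{j^2,i}\to\theta$.
\item[2)] $\|z_{t,i}\|^2=O(\log t)$. The sum of $\|z_{k,i}\|^2$ over the experiment instants $k<t$ is $o(\log t)$.
\item[3)] $(2j)^{-1}\sum_{k\in\cT_j}z_{k,i}z_{k,i}^T\to G_i\Sigma_iG_i^T$, $V_t/t\to\cI$, and $\Reg_t=o(t)$.
\item[4)] If $\theta\in\cC_q$ for all large $q$, then for $t=j^2$ and $e=\theta_{t,i}-\theta$ we have $e^TV_te+|e^TM_t|=O(\log t)$.
\item[5)] If $\theta\in\cC_q$ and $\chi_q=1$ for all large $q$, then $\Reg_t=O(\sqrt t\log t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The times $\tau_q$ are deterministic, so the noise in the $q$th experiment is $O(\sqrt{\log q})$. By \eqref{model}, $x_{\tau+1+k}/s$ differs from the $l$th column of $A^kB$ by $O(\sqrt{\log q}/q)$, whatever the size of $x_\tau$. The controllability matrix has full row rank, so the pseudoinverse is smooth near it. Together with $\bigcap_i\ker D_i=\{0\}$, this gives $\|\bar\theta_q-\theta\|=O(\sqrt{\log q}/q)$.

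2) By \eqref{ric}, $L$ is a strict contraction for $\|\cdot\|_P$. The gains converge by 1). Hence there is a deterministic $\rho<1$ such that, for large $k$ outside the experiments,
\[
\|x_{k+1}\|_P\le\rho\|x_k\|_P+C(\|w_{k+1}\|+\|\eta_k\|).
\]
The variables $X_k=\sum_{s<k}\rho^{k-1-s}(\|w_{s+1}\|+\|\eta_s\|)$ have uniformly sub-Gaussian tails. Thus $X_k=O(\sqrt{\log k})$ and $X_{\tau_q}=O(\sqrt{\log q})$. During the $q$th experiment and at its end, the states and the experimental inputs are $O(q(1+\|x_{\tau_q}\|))$. At least $\tau_q$ ordinary steps follow, so
\[
\|x_{\tau_{q+1}}\|\le Cq\rho^{\tau_q}(1+\|x_{\tau_q}\|)+O(\sqrt{\log q}).
\]
Therefore $\|x_{\tau_q}\|=O(\sqrt{\log q})$. The first $q$ experiments have total energy $O(q^3\log q)=o(\log\tau_q)$, and both claims follow.

3) By 1) and 2), $\sum_{\cT_j}\|v_k\|^2\le o(1)\sum_{\cT_j}\|x_k\|^2+o(j)$. The stability of $L$ gives
\[
\sum_{\cT_j}\|x_k-x_k^*\|^2\le C\sum_{\cT_j}\|v_k\|^2+O(\log j).
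\]
Since $\sum_{\cT_j}\|x_k^*\|^2=O(j)$, both sums in this display are $o(j)$. Now apply Lemma \ref{l3}.

4) We have $\sigma_{t,i}(\theta+e)-\sigma_{t,i}(\theta)=e^TV_{t,i}e-2e^TM_{t,i}$, where $V_{t,i}$ and $M_{t,i}$ are defined like $V_t$ and $M_t$, with the weight $a_{ih}^{(t-k)}$ on the term of agent $h$ at time $k$. By 2) and the exponential convergence of these weights,
\begin{equation}\label{mix}
nV_{t,i}=V_t+O(\log t),\qquad nM_{t,i}=M_t+O(\log t).
\end{equation}
As $\theta$ is feasible and $e\to0$, we get $e^TV_te\le2e^TM_t+O(\log t)$. Lemma \ref{l1} gives $|e^TM_t|^2\le C(1+e^TV_te)\log t$. These two inequalities prove 4).

5) Write $z_k=z_k^0+\col(0,\nu_k\eta_k)$, where $\nu_k\in[0,1]$ is the probing amplitude actually used. Both $z_k^0$ and $\nu_k$ are determined before $\eta_k$ is drawn. Apply Lemma \ref{l1} to $\nu_kz_k^0$ and each coordinate of $\eta_k$. Uniformly over unit vectors $g=\col(a,b)$, with $U=\sum_{k<t}(g^Tz_k^0)^2$, we obtain
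\[
\sum_{k<t}(g^Tz_k)^2\ge U-C\sqrt{(1+U)\log t}+\sum_{k<t}\nu_k^2(b^T\eta_k)^2\ge\sqrt t\,\|b\|^2-O(\log t).
\]
Here we used the strong law $t^{-1/2}\sum_{k<t}\nu_k^2\eta_k\eta_k^T\to2I$. If $\|b\|$ is below a small fixed constant, then $\|G^Tg\|\ge1/2$, and the left side is at least $t/8$ for large $t$ by 3). Thus $\sum_{k<t}z_kz_k^T\ge c\sqrt t\,I$ for every agent, and so $V_t\ge c\sqrt t\,I$. By 4), $\|\theta_{j^2,i}-\theta\|^2=O(j^{-1}\log j)$. By 2) and 3), the regret on $\cT_j$ is $O(\log j)$. Summing over $j\le\sqrt t$ proves 5).
\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{p1}
\begin{proof}
Lemma \ref{l4} gives the two limits. It also shows that $S_q=S$ for large $q$, and that $\cC_q$ then contains the ball of radius $\eps_q/2$ about $\theta$ in $\R^S$.

The matrices $\cI(\bar\theta_q)$ and $\cH(\bar\theta_q)$ are within $o(\eps_q)$ of $\cI$ and $\cH$. Hence the left side of \eqref{test} equals
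\[
(1+o(1))\tr[\cH_S(\cI_S+\eps_qI)^{-1}]+o(1).
\]
This is bounded if \eqref{C} holds, and is at least $c/\eps_q$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{p2}
\begin{proof}
If \eqref{C} fails, apply Theorem \ref{t1} and part 5) of Lemma \ref{l4}. Assume \eqref{C}, so that probing eventually stops. In this proof, all vectors and matrices indexed by parameter coordinates are restricted to $S$.

We first derive an approximate normal equation. Let $t=j^2$ be large, $e=\theta_{t,i}-\theta$ and $g=V_{t,i}e-M_{t,i}$. Since $\cC_q$ is convex, $g^T(\beta-\theta-e)\ge0$ for all $\beta\in\cC_q$. Let $\beta$ range over the ball of radius $\eps_q/2$ about $\theta$. By \eqref{mix} and part 4) of Lemma \ref{l4},
\[
\tfrac12\eps_q\|g\|\le-g^Te=O(\log t).
\]
As $1/\eps_q\le\log t$, it follows that
\begin{equation}\label{normal}
V_te=M_t+O(\log^2t).
\end{equation}

Write $e=e_1+e_0$ with $e_0\in\ker\cI$ and $e_1\perp\ker\cI$, and put $Z_t=\sum_{k<t}\sum_h\|z_{k,h}\|\|v_{k,h}\|$. By \eqref{split} and $e_0\to0$, we have $\|V_te_0\|=o(Z_t)$. Since $V_t/t\to\cI$, equation \eqref{normal} gives
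\[
te_1=\cI^+M_t+o(\|M_t\|+Z_t)+O(\log^2t).
\]
By \eqref{C} and Lemma \ref{l2}, $K_i(\theta+e_0)=K_i$. Hence $K_i(\theta+e)-K_i=K_i'[e_1]+o(\|e_1\|)$. With $\mu_j=j^{-3/2}M_{j^2}$, we obtain
\begin{equation}\label{gain}
\sqrt j\,\big(K_i(\theta_{j^2,i})-K_i\big)=K_i'[\cI^+\mu_j]+r_{j,i},
\end{equation}
where $\|r_{j,i}\|=o(\|\mu_j\|+j^{-3/2}Z_{j^2})+O(j^{-3/2}\log^2j)$.

We next bound the remainders. Let $f_j$ be the largest norm, over $i$, of the left side of \eqref{gain}, with $f_j=0$ before the first estimate. Parts 2) and 3) of Lemma \ref{l4} give $Z_{j^2}\le C\sum_{s<j}\sqrt s\,f_s+O(\log j)$. Thus
\[
j^{-3/2}Z_{j^2}\le\frac Cj\sum_{s<j}f_s+O(j^{-3/2}\log j).
\]
Hardy's inequality states that $\sum_{j\le J}(j^{-1}\sum_{s\le j}f_s)^2\le4\sum_{j\le J}f_j^2$. Therefore, for every $\epsilon>0$,
\begin{equation}\label{rem}
\sum_{j\le J}\sum_i\|r_{j,i}\|^2\le\epsilon\sum_{j\le J}(\|\mu_j\|^2+f_j^2)+C_\epsilon .
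\end{equation}
Together with \eqref{gain}, this yields
\begin{equation}\label{fsum}
\sum_{j\le J}f_j^2=O\Big(1+\sum_{j\le J}\|\mu_j\|^2\Big).
\end{equation}
Lemma \ref{l1} gives $\|\mu_j\|^2=O(j^{-1}\log j)$, so $\Reg_t=O(\log^2t)$. By Lemma \ref{l3}, and Lemma \ref{l1} applied to $\varphi_{k,i}-\varphi_{k,i}^*$, we then have $M_t-M_t^*=O(\log^2t)$.

We now show that
\begin{equation}\label{qsl}
\frac1{\log J}\sum_{j\le J}\mu_j\mu_j^T\to\cI,\quad\text{a.s.}
\end{equation}
By the last estimate, we may replace $M_t$ by $M_t^*$. Fix a vector $a$ and let $\xi_t=a^TM_t^*$. Burkholder's inequality gives $\EE\xi_t^4=O(t^2)$. For $t'\ge t$, the stability of the $L_i$ gives, with a deterministic constant,
\[
\big|\EE[\xi_{t'}^2\mid\sF_t]-\xi_t^2-(t'-t)a^T\cI a\big|\le C\Big(1+\sum_i\|x^*_{t,i}\|^2\Big).
\]
Hence $\EE\xi_t^2=t\,a^T\cI a+O(1)$, and $|\mathrm{Cov}(\xi_t^2,\xi_{t'}^2)|\le Ct^2$ for all $t'\ge t\ge1$. The sum $\sum_{j\le J}j^{-3}\xi_{j^2}^2$ therefore has mean $a^T\cI a\log J+O(1)$ and variance at most
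\[
C\sum_{s\le J}s\sum_{j\ge s}j^{-3}=O(\log J).
\]
Chebyshev's inequality and the Borel--Cantelli lemma give the required limit along $J=2^{k^2}$, and monotonicity extends it to all $J$. Polarization proves \eqref{qsl}.

By \eqref{rem}--\eqref{qsl}, $\sum_{j\le J}f_j^2=O(\log J)$ and $\sum_{j\le J}\|r_{j,i}\|^2=o(\log J)$. Using \eqref{gain} and parts 2) and 3) of Lemma \ref{l4}, we conclude that
\[
\Reg_{J^2}=2\sum_{j<J}\mu_j^T\cI^+\cH\cI^+\mu_j+o(\log J)=\big(\tr(\cH\cI^+)+o(1)\big)\log J^2 .
\]
The theorem follows because $\Reg_t$ is nondecreasing.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}\label{p3}
\begin{proof}
We claim that for each nonempty $S'\subseteq S$, and almost every $\theta\in\cU\cap\R^S$ with $\cI_{S'}>0$,
\begin{equation}\label{claim}
\liminf_{t\to\infty}\Reg_t/\log t\ge\tr(\cH_{S'}\cI_{S'}^{-1}),\quad\text{a.s.}
\end{equation}
This suffices. Indeed, if $\cI_S=0$ there is nothing to prove. Otherwise choose $S'$ with $\cI_{S'}>0$ and $|S'|=\operatorname{rank}\cI_S$. Then $\R^{S'}$ is a complement of $\ker\cI_S$. Under \eqref{C}, both quadratic forms are defined on the quotient by this kernel, so the right side of \eqref{claim} is $c^*(\theta)$.

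By Fubini's theorem we may freeze the coordinates outside $S'$ and absorb them into $\Theta_i(0)$. We drop the subscript $S'$ and draw the remaining parameter $\theta$ from $\mathcal N(0,I)$. It is enough to prove \eqref{claim} a.s.\ under the joint law, on the event $\{\theta\in\cU,\ \cI>0\}$. Given $\sF_k$, the parameter is Gaussian with precision $I+V_k$ and some mean $\hat\theta_k$. The Borel--Cantelli lemma for chi-square variables gives
\begin{equation}\label{post}
\|\theta-\hat\theta_k\|^2_{I+V_k}=O(\log k),\quad\text{a.s.}
\end{equation}

We linearize the loss at $\hat\theta_k$. Define $\sF_k$-measurable $b_k$ and $\Phi_k$ by the following identity in $\beta$:
\[
b_k-\Phi_k\beta=\col_{i\le n}\Big\{\Psi_i(\hat\theta_k)^{1/2}\Big(u_{k,i}-K_i(\hat\theta_k)x_{k,i}-K_i'(\hat\theta_k)[\beta-\hat\theta_k]x_{k,i}\Big)\Big\}.
\]
Set both to zero if $\hat\theta_k\notin\cU$. Fix a rational $\lambda>0$ and an integer $j\ge5$. For $k\ge j^2$, put
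\begin{gather*}
\Gamma_k=I+V_k+\lambda\sum_{j^2\le s<k}\Phi_s^T\Phi_s,\qquad
\ell_k=\log\det(I+\lambda\Phi_k\Gamma_k^{-1}\Phi_k^T),\\
Y_k=\exp\Big\{\frac12\sum_{j^2\le s<k}\big(\ell_s-\lambda\|b_s-\Phi_s\theta\|^2\big)\Big\}.
\end{gather*}
The conditional law of $\theta$ given $\sF_k$, reweighted by $Y_k$ and normalized, is Gaussian with precision $\Gamma_k$. Under any Gaussian law with this precision, the expectation of $\exp(-\frac\lambda2\|b_k-\Phi_k\theta\|^2)$ is at most $e^{-\ell_k/2}$. Thus $\EE[Y_{k+1}\mid\sF_k]\le\EE[Y_k\mid\sF_k]$, and $\EE Y_k\le1$. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ for all large $j$, with $t=2^j$,
\begin{equation}\label{tilt}
\lambda\sum_{j^2\le k<t}\|b_k-\Phi_k\theta\|^2\ge\sum_{j^2\le k<t}\ell_k-4\log j .
\end{equation}

Fix a sample on which the lower limit in \eqref{claim} is finite. By monotonicity, it is attained along a subsequence of the times $t=2^j$. Along it, $\Reg_t=O(j)$. All the estimates below are uniform in $j^2\le k<t$ along this subsequence. Lemma \ref{l3} and \eqref{post} give
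\[
\frac1k\sum_{s<k}x_{s,i}x_{s,i}^T\to\Sigma_i,\qquad\frac{V_k}k\to\cI,\qquad
\|x_{k,i}\|^2=O(j)=o(k),\qquad\|\theta-\hat\theta_k\|^2=O\Big(\frac{\log k}k\Big).
\]
The squared linearization errors sum to $O(j\sum_{k\ge j^2}k^{-2}\log^2k)=o(1)$. Hence the left side of \eqref{tilt} is at most $\lambda\Reg_t+o(\log t)$.

The same estimates and summation by parts give
\[
\tfrac12k\cI\le\Gamma_k\le(1+o(1))k(\cI+\lambda\cH),\qquad
\sum_{j^2\le k<t}\frac{\Phi_k^T\Phi_k}k=(\cH+o(1))\log t .
\]
In particular $\Phi_k\Gamma_k^{-1}\Phi_k^T\to0$, so $\ell_k=(1+o(1))\lambda\tr(\Gamma_k^{-1}\Phi_k^T\Phi_k)$. Substitution in \eqref{tilt} yields
\[
\liminf_{t\to\infty}\Reg_t/\log t\ge\tr[\cH(\cI+\lambda\cH)^{-1}].
\]
Letting $\lambda\downarrow0$ proves \eqref{claim}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{pp}
\begin{proof}
We first show that a nonzero polynomial in the entries of $K_1,\dots,K_n$ is nonzero for almost all weights. The Riccati equation expresses $Q$ continuously in terms of $(P,R)$. Hence, as the weights vary, $(P,\Psi)$ ranges over a nonempty open set of pairs of symmetric matrices.

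The rational map $(P,\Psi)\mapsto-\Psi^{-1}B^TPA$, defined on all symmetric pairs with $\Psi$ nonsingular, is onto $\R^{p\times d}$. To see this, take any $K$ and put $X=-KA^{-1}$. Every real square matrix is similar to its transpose through a nonsingular symmetric matrix (Taussky and Zassenhaus, 1959). So there is a nonsingular symmetric $\Psi$ for which $\Psi XB$ is symmetric. Since $B$ has full column rank, the equation $B^TP=\Psi X$ then has a symmetric solution.

Consequently, the polynomial composed with these rational maps does not vanish on any open set. As a function of the weights it is analytic on a connected domain and not identically zero, so its zero set is null.

For almost all weights, then, every square minor of $K_1$ is nonzero, and $K_1-K_2$ has rank $p$ if $n\ge2$. By Lemma \ref{l2}, \eqref{C} means that no nonzero matrix $\delta$ supported on $S$ satisfies $\delta G_i=0$ for all $i$. If $n=1$, any $d$ rows of $G_1$ are independent and any $d+1$ are dependent, which gives the count. If $n\ge2$, the equations $\delta G_1=\delta G_2=0$ force $\delta=0$.
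\end{proof}

\subsection{Proof of Theorem \ref{t4}}\label{p4}
The equivalence follows from (a), and from (b) applied to rational $\gamma>1-\alpha$. Selecting the first closed set compatible with the data, as we do in (a), is an idea from hypothesis testing (Cover, 1973; Dembo and Peres, 1994).

\begin{proof}[Proof of (a)]
Choose $q_l\ge l$ so large that the points outside $F_l$ within $\|\cdot\|_\infty$-distance $2\eps_{q_l}$ of $F_l$ form a set of measure at most $2^{-l}$. Replace Step 2 by the following rule. If $\cB_q$ meets some $F_l$ with $q_l\le q$, take the first such $l$, and put $\cC_q=\cB_q\cap F_l$ and $\chi_q=0$. Otherwise put $\cC_q=\cB_q$ and $\chi_q=1$. Lemma \ref{l4} gives $\Reg_t=o(t)$ for every $\theta\in\cU$.

Almost every $\theta\notin\bigcup_lF_l$ belongs to only finitely many of the neighborhoods just chosen, and it has positive distance from each $F_l$. For such $\theta$, eventually $\cC_q=\cB_q\ni\theta$ and $\chi_q=1$. Hence $\Reg_t=O(\sqrt t\log t)$.

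Now let $l$ be the first index with $\theta\in F_l$, and write $\gamma=\gamma_l$. Since the earlier sets are closed, eventually $\cC_q=\cB_q\cap F_l\ni\theta$ and $\chi_q=0$. Let $t=j^2$ be large and $e=\theta_{t,i}-\theta$. By \eqref{split}, Lemma \ref{l4} and $\Sigma_h\ge I$,
\[
C\log t\ge e^TV_te\ge\tfrac14t\,\Delta(\theta,\theta+e)^2-C\|e\|^2\Reg_t\ge ct\|e\|^{2/\gamma}-C\|e\|^2\Reg_t .
\]
Thus at least one of the following holds:
\[
\|e\|^2\le C(t^{-1}\log t)^\gamma,\qquad\text{or}\qquad e\ne0\ \text{ and }\ \|e\|^{2/\gamma-2}\le C\Reg_t/t .
\]
If $\gamma=1$, the second case is eventually impossible, and summation over the blocks gives $\Reg_t=O(\log^2t)$.

If $\gamma<1$, the second case implies $\|e\|^2\le C\|e\|^{4-2/\gamma}\Reg_t/t=o(\Reg_t/t)$, because $\gamma>1/2$ and $e\to0$. Fix $0<\epsilon<2-2\gamma$, and let $\pi_j$ be the regret at the experiment instants in $\cT_j$. For large $j$,
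\[
\Reg_{(j+1)^2}\le(1+\epsilon/j)\Reg_{j^2}+Cj^{1-2\gamma}\log j+\pi_j .
\]
We have $\prod_{s\le j<J}(1+\epsilon/j)\le C(J/s)^\epsilon$ and $\sum_{j<J}\pi_j=o(\log J)$. Iteration gives $\Reg_{J^2}=O(J^{2-2\gamma}\log J)$, as required.
\end{proof}

\begin{proof}[Proof of (b)]
We work on the space of values of $\zeta$ and the states, where the inputs are fixed functions that do not depend on the parameter. For an integer $k$, let $\Omega_t(\theta,k)\in\sF_t$ be the event
\[
\sum_{s<t}\sum_i\|u_{s,i}-K_i(\theta)x_{s,i}\|^2\le kt^{1-\gamma},\qquad
\tfrac12tI\le\sum_{s<t}x_{s,i}x_{s,i}^T\le ktI\quad\text{for all }i .
\]
Fix a countable algebra contained in $\bigcup_t\sF_t$ that generates the whole $\sigma$-algebra.

Suppose that $\PP_\theta\{\Reg_t=O(t^{1-\gamma})\}>0$. By Lemma \ref{l3}, the event $\bigcap_{t\ge k}\Omega_t(\theta,k)$, which increases with $k$, has positive probability for some $k$. Approximate it by an element $\Lambda$ of the algebra, and then enlarge $k$. We obtain integers $k,l$ such that $\Lambda\in\sF_k$ and
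\begin{equation}\label{type}
2^{-l}<\PP_\theta(\Lambda)\le2^{1-l},\qquad
\PP_\theta\big(\Lambda\setminus\Omega_t(\theta,k)\big)\le\tfrac1{10}\PP_\theta(\Lambda)\quad\text{for all }t\ge k .
\end{equation}
There are countably many triples $(\Lambda,k,l)$, and countably many of the balls in Lemma \ref{l2} cover $\cU_0$. Fix one triple and one ball. All constants below depend only on them and on the model.

It is enough to show that $\Delta(\theta,\theta')\ge cr^{1/\gamma}$ whenever $\theta,\theta'$ lie in the ball, both satisfy \eqref{type}, and $r=\|\theta'-\theta\|>0$ is small enough. We can then split these parameters into finitely many pieces of small diameter and take closures.

Write $\Delta=\Delta(\theta,\theta')$, $\kappa=\kappa(\theta,\theta')$ and $\delta=\theta'-\theta$. By Lemma \ref{l2}, either $\Delta\ge cr\ge cr^{1/\gamma}$, and we are done, or $\kappa\ge cr$. In the second case choose $t=\lceil C_1r^{-2/\gamma}\rceil\ge k$, with $C_1$ so large that $t^\gamma\kappa^2>8k$. The events $\Omega_t(\theta,k)$ and $\Omega_t(\theta',k)$ are disjoint, since on their intersection we would have
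\[
\tfrac12t\kappa^2\le\sum_{s<t}\sum_i\|(K_i(\theta')-K_i(\theta))x_{s,i}\|^2\le4kt^{1-\gamma}.
\]
By \eqref{type}, the event $\Omega=\Lambda\cap\Omega_t(\theta,k)\in\sF_t$ therefore satisfies
\begin{equation}\label{two}
\PP_\theta(\Omega)\ge0.9\cdot2^{-l},\qquad\PP_{\theta'}(\Omega)\le0.2\cdot2^{-l}.
\end{equation}

On $\Omega$, identity \eqref{split} gives $\delta^TV_t\delta\le b\triangleq C_2(t\Delta^2+r^2t^{1-\gamma})$. The likelihood ratio of $\PP_{\theta'}$ to $\PP_\theta$ on $\sF_t$ is $\exp(\delta^TM_t-\frac12\delta^TV_t\delta)$, with $M_t$ computed under $\theta$. The exponential martingale inequality gives
\[
\PP_\theta\{\delta^TM_t\le-\tfrac12,\ \delta^TV_t\delta\le b\}\le e^{-1/(8b)}.
\]
Hence, if $b\le1$,
\[
\PP_{\theta'}(\Omega)\ge e^{-1}\big(\PP_\theta(\Omega)-e^{-1/(8b)}\big).
\]
Since $0.9/e>0.2$, this is compatible with \eqref{two} only if $b$ exceeds a positive constant depending on $l$. Finally, $r^2t^{1-\gamma}=O(r^{4-2/\gamma})$ tends to zero with $r$, because $\gamma>1/2$. For small $r$ we conclude that $t\Delta^2\ge c$, that is, $\Delta\ge cr^{1/\gamma}$.
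\end{proof}

\subsection{Proof of Theorem \ref{t5}}\label{p5}
\begin{proof}
Here $\theta=[A\ B]$ and $\Delta(\theta,\theta')=\|(\theta'-\theta)G(\theta)\|_F$.

\emph{Upper bound.} By Theorem \ref{t4}(b), applied with $\gamma\uparrow1-\alpha$, it suffices to show that every $\gamma$-excited set $F$ has $\dim_HF\le d^2+(1-\gamma)dp$.

For $\theta\in F$, put $F(\theta,r)=\{\theta'\in F:\Delta(\theta,\theta')\le r\}$. This set lies within distance $Cr^\gamma$ of $\theta$. Since $K$ is Lipschitz on $F$, any two of its points satisfy
\[
\Delta(\theta_1,\theta_2)\le\|(\theta_2-\theta_1)G(\theta)\|_F+Cr^{2\gamma}.
\]
Fix an integer $N\ge2$. As $2\gamma>1$, there is $r_0$ such that the last term is at most $r/(2N)$ for $r\le r_0$. Partition the ball of radius $r$ in $\R^{d\times d}$ into at most $C_dN^{d^2}$ cells of diameter at most $r/(2N)$, where $C_d$ depends only on $d$. Sorting the points $\theta'$ by the cell containing $(\theta'-\theta)G(\theta)$, we cover $F(\theta,r)$ by at most $C_dN^{d^2}$ sets $F(\theta_1,r/N)$.

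By compactness and iteration, $F$ is covered by $O((C_dN^{d^2})^k)$ sets $F(\theta,r)$ with $r=r_0N^{-k}$. On such a set, $B'$ ranges over a ball of radius $Cr^\gamma$, and $A'$ is within $r$ of $A-(B'-B)K(\theta)$. The set is therefore covered by $O(r^{-(1-\gamma)dp})$ balls of radius $O(r)$. It follows that
\[
\dim_HF\le d^2+\frac{\log C_d}{\log N}+(1-\gamma)dp .
\]
Now let $N\to\infty$.

\emph{Lower bound.} Put $\gamma=1-\alpha$. We construct $\gamma$-excited sets $F_N$ whose dimensions tend to $d^2+\alpha dp$. Theorem \ref{t4}(a), applied to these sets, then completes the proof. The construction resembles the carpets of McMullen (1984), except that the long sides of each box are turned along the directions that are invisible at its base point.

Let $N\ge2$, $\lambda=1/(4N)$ and $N'=N\lfloor N^{1/\gamma-1}\rfloor$. Define two sets of digits,
\[
\mathcal W=\Big\{0,\frac1{N'},\dots,\frac{N'-1}{N'}\Big\}^{d\times d},\qquad
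\mathcal X=\Big\{0,\frac1N,\dots,\frac{N-1}N\Big\}^{d\times p}.
\]
Since $p\le d$, $|\mathcal X|$ divides $|\mathcal W|$. Fix a map $\xi:\mathcal W\to\mathcal X$ whose fibers have equal size. Start from a fixed point $\theta_{k_0}\in\cU_0$. For a sequence $\omega=(\omega_k)_{k\ge k_0}$ in $\mathcal W$, set
\[
\theta_{k+1}=\theta_k+\lambda^k\xi(\omega_k)\,[-K(\theta_k)\ \ I]+\lambda^{k/\gamma}\,[\omega_k\ \ 0].
\]
If $k_0$ is large, all iterates stay in a fixed closed ball in $\cU_0$. They converge to a point $\theta(\omega)$ with $\|\theta(\omega)-\theta_k\|\le C\lambda^k$. The limits form a compact set $F_N$.

Suppose that $\omega$ and $\omega'$ first differ at index $k$, and write $\theta,\theta'$ for their limits. Then $\|\theta'-\theta\|\le C\lambda^k$. For $s\ge k$, the iterates of either sequence satisfy
\[
[-K(\theta_s)\ \ I]\,G(\theta)=K(\theta)-K(\theta_s)=O(\lambda^k).
\]
Consequently,
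\[
(\theta'-\theta)G(\theta)=\sum_{s\ge k}\lambda^{s/\gamma}(\omega_s'-\omega_s)+O(\lambda^{2k}).
\]
Since $\lambda^{1/\gamma}\le1/(4N')$, some entry of the sum has modulus at least $2\lambda^{k/\gamma}/(3N')$. As $1/\gamma<2$, for $k_0$ large we get $\Delta(\theta,\theta')\ge\lambda^{k/\gamma}/(2N')$. Thus $F_N$ is $\gamma$-excited, and $\|\theta'-\theta\|\ge c\lambda^{k/\gamma}$.

The $B$-part of $\theta(\omega)$ is a constant plus $\sum_s\lambda^s\xi(\omega_s)$. So if the sequences $\xi(\omega_s)$ and $\xi(\omega_s')$ first differ at index $s$, then $\|\theta'-\theta\|\ge c\lambda^s$. It follows that a subset of $F_N$ of diameter less than $c\lambda^{k/\gamma}$ determines $\omega_s$ for $s\le k$, and determines $\xi(\omega_s)$ for $s\le k/\gamma$. When the digits are independent and uniform, such a subset has probability at most
\[
C|\mathcal W|^{-k}|\mathcal X|^{-k(1/\gamma-1)}.
\]
The mass distribution principle (Falconer, 2003) says that a set has dimension at least $s$ if it carries a probability measure giving mass $O(r^s)$ to every set of diameter $r$. Hence
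\[
\dim_HF_N\ge\frac{\gamma d^2\log N'+(1-\gamma)dp\log N}{\log(4N)}\longrightarrow d^2+\alpha dp\qquad(N\to\infty).\qedhere
\]
\end{proof}

\section{An example}\label{s5}
Consider the unstructured model with $n=1$, $d=2$ and $p=1$, so that all six entries of $[A\ B]$ are unknown. Let the plant be the double integrator
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad\text{with}\quad Q=\begin{pmatrix}1&0\\0&4\end{pmatrix},\quad R=4 .
\]
Then
\[
P=\begin{pmatrix}4&4\\4&12\end{pmatrix},\qquad\Psi=16,\qquad K=-\Big(\frac14,\ 1\Big),\qquad
\Sigma=\frac1{27}\begin{pmatrix}160&-32\\-32&37\end{pmatrix}.
\]
The $6\times6$ matrix $\cI$ has rank four, so the optimal loop does not excite the full parameter. On the four nonzero entries, however, the map $\delta\mapsto X=\delta G$ is a bijection onto $\R^{2\times2}$. Hence \eqref{C} holds. Solving \eqref{der} gives
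\[
-108K'[\delta]=\big(97X_{11}-5X_{12}+80X_{21}-7X_{22},\ \ 92X_{11}+32X_{12}-80X_{21}+88X_{22}\big).
\]
The constant $c^*(\theta)$ is the expectation of $\Psi K'[\delta]\Sigma K'[\delta]^T$ when the rows of $X$ are independent $\mathcal N(0,\Sigma^{-1})$ vectors. Theorem \ref{t2} therefore gives
\[
\Reg_t/\log t\to99019/2754\approx35.95,\quad\text{a.s.}
\]
The controller is not told that any entry is zero, and it retains the bound $O(\sqrt t\log t)$ on every other controllable plant.

The plants near this one with the same zero pattern form a four-dimensional set with logarithmic regret. By Theorem \ref{t5}, no controller has logarithmic regret on a subset of $\cU_0$ of dimension greater than four. Regret exponent $1/4$ is possible on a set of dimension $4.5$. No controller beats the exponent $1/2$ on a subset of $\cU_0$ of dimension greater than five.

\section{Concluding remarks}\label{s6}
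We combined distributed sparse identification with distributed LQ control. The zero elements can be found at a regret of $o(\log t)$. Under the cooperative sparse excitation condition, the network then matches, to first order, the best centralized controller that knows them. We also characterized the sets of plants with invertible state matrices on which the square-root exponent can be beaten, and computed their largest dimension in the unstructured single-agent model.

The results are asymptotic and pointwise, and they assume Gaussian noise and full state observation. For general sets $F_l$, the controller of Theorem \ref{t4} need not be computationally tractable. Finite-time bounds, partial observation, and the dimension formula for singular state matrices are not settled here.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
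\item Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 24.
\item Abbasi-Yadkori, Y. and Szepesv\'ari, C. (2011). Regret bounds for the adaptive control of linear quadratic systems. \emph{Conference on Learning Theory}.
\item Cassel, A., Cohen, A., and Koren, T. (2020). Logarithmic regret for learning linear quadratic regulators efficiently. arXiv:2002.08095.
\item Chen, X. and Hazan, E. (2021). Black-box control for linear dynamical systems. \emph{Conference on Learning Theory}.
\item Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. \emph{Annals of Statistics}, 1.
\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 22.
\item Falconer, K. (2003). \emph{Fractal Geometry}, second edition. Wiley.
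\item Faradonbeh, M. K. S., Tewari, A., and Michailidis, G. (2020). On adaptive linear-quadratic regulators. \emph{Automatica}, 117. arXiv:1806.10749.
\item Gan, D. and Liu, Zhixin (2022). Distributed sparse identification for stochastic dynamic systems under cooperative non-persistent excitation condition. arXiv:2203.02737.
\item Guo, L. (1995). Convergence and logarithm laws of self-tuning regulators. \emph{Automatica}, 31.
\item Ibrahimi, M., Javanmard, A., and Van Roy, B. (2012). Efficient reinforcement learning for high dimensional linear quadratic systems. \emph{Advances in Neural Information Processing Systems}, 25.
\item Jedra, Y. and Proutiere, A. (2022). Minimal expected regret in linear quadratic control. \emph{AISTATS}. arXiv:2109.14429.
\item Lai, T. L. (1986). Asymptotically efficient adaptive control in stochastic regression models. \emph{Advances in Applied Mathematics}, 7.
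\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10.
\item Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes estimates. \emph{University of California Publications in Statistics}, 1.
\item Lee, B. D., Toso, L. F., Zhang, T. T., Anderson, J., and Matni, N. (2024). Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781.
\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics}, 142.
\item Liu, Zhaobo (2026a). Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.
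\item Liu, Zhaobo (2026b). Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.
\item Lu, Y. and Mo, Y. (2023). Almost surely $\sqrt T$ regret bound for adaptive LQR. arXiv:2301.05537.
\item McMullen, C. (1984). The Hausdorff dimension of general Sierpi\'nski carpets. \emph{Nagoya Mathematical Journal}, 96.
\item Polderman, J. W. (1986). On the necessity of identifying the true parameter in adaptive LQ control. \emph{Systems \& Control Letters}, 8.
\item Rissanen, J. (1986). Stochastic complexity and modeling. \emph{Annals of Statistics}, 14.
\item Simchowitz, M. and Foster, D. J. (2020). Naive exploration is optimal for online LQR. \emph{International Conference on Machine Learning}.
\item Taussky, O. and Zassenhaus, H. (1959). On the similarity transformation between a matrix and its transpose. \emph{Pacific Journal of Mathematics}, 9.
\item Vignola, L., Zeilinger, M., and Lee, B. D. (2026). Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.
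\item Xie, S., Zhang, Y., and Guo, L. (2021). Convergence of a distributed least squares. \emph{IEEE Transactions on Automatic Control}, 66. arXiv:1912.11686.
\item Zhao, W., Yin, G. G., and Bai, E.-W. (2019). Sparse system identification for stochastic feedback control systems. arXiv:1909.00972.
\item Ziemann, I. and Sandberg, H. (2025). Regret lower bounds for learning linear quadratic Gaussian systems. \emph{IEEE Transactions on Automatic Control}, 70. arXiv:2201.01680.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101.
\end{list}}

\end{document}
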